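# Uniformly Stable Extended Linearizations: A Characterization up to Changes of Coordinates in Dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback designs based on extended linearizations write the closed loop as $\dot\xi=A(\xi)\xi$ and aim at a bound $\|e^{A(x)t}\|\le Ke^{-\omega t}$ for all states $x$. We determine which smooth systems have such a representation. In given coordinates, we find the attainable constants up to an arbitrarily small loss. Our main result is that, in dimension $n\ge3$, such a representation exists in some global coordinates if and only if the origin is the only steady state and its Jacobian is Hurwitz. Every $K>1$ is then attainable, whereas $K=1$ forces global exponential stability. The equivalence fails in the plane. For control systems with $n\ge3$ and a regular manifold of set points, pointwise stabilizability in some coordinates is equivalent to stabilizability of the linearization together with unboundedness of the branch of set points through the origin. For affine $A$, uniform stability implies global stability in the plane but permits blow-up in dimension three.

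## 1 Introduction

We are concerned with steering the state of
$$\dot\xi=f(\xi)+Bu,\qquad \xi(0)=x_0\in\mathbb R^n,\qquad f(0)=0,\tag{1}$$
to the origin when $x_0$ is not small. A common approach [5] starts from an *extended linearization* $f(x)=A(x)x$. One then computes a gain $F(x)$ that makes $A(x)-BF(x)$ Hurwitz, typically from the state dependent Riccati equation (SDRE)
$$A(x)^{\mathsf T}P+PA(x)-PBR^{-1}B^{\mathsf T}P+Q=0.\tag{2}$$

Benner and Heiland [2] proposed the stronger design target of *uniform stability*: the exponentials of the closed loop matrices should be bounded by $Ke^{-\omega t}$, with constants that do not depend on the state. Their update scheme serves this purpose by keeping the closed loop matrix similar to a fixed one. Building on [11], they proved decay on a bounded invariant set if, in addition,
$$KLM\log2<\omega^2,\tag{3}$$
where $L$ is a Lipschitz constant of the coefficient and $M$ bounds the speed. The scheme controls $K$ and $\omega$, but not $LM$. Thus one needs to know what uniform stability achieves on its own.

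What is known are counterexamples to global stability, for pointwise Hurwitz coefficients [21] and, in response to [14], for coefficients with bounded exponentials [16]. See also the simulation in [2, Exa. 3.5]. The freedom in the choice of $A$ has been described at a single state [15], and it has been used to recover stabilizing or optimal feedback [7, 19, 20]. The corresponding question for the Jacobian is the Markus–Yamabe problem, which has a positive answer in the plane (see, e.g., [10]) and a negative one in higher dimensions [4]. To our knowledge, the systems that have a uniformly stable extended linearization have not been characterized.

We proceed as follows. Section 2 gives a characterization in given coordinates. Section 3 gives the coordinate-free characterization for $n\ge3$, and treats coefficients that are similar to a fixed matrix without real eigenvalues. Section 4 contains the consequences for control systems. In Section 5 we turn to affine coefficients, as they occur in flow control, where no nonlinear change of coordinates is involved.

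The main finding is that, for $n\ge3$ and any $K>1$, uniform stability has exactly two coordinate-free consequences: there is no second steady state, and the linearization is stable. Any further conclusion must come from an additional hypothesis such as (3).

## 2 Uniform Stability in Given Coordinates

Throughout, smooth means $C^\infty$, the norms are the Euclidean and the spectral norm, and $f\colon\mathbb R^n\to\mathbb R^n$ is smooth with $f(0)=0$.

**Definition 2.1.** For $K\ge1$ and $\omega>0$, the class $\mathcal S_{K,\omega}$ consists of the matrices $A$ with $\|e^{At}\|\le Ke^{-\omega t}$ for $t\ge0$. An *extended linearization* of $f$ is a continuous map $A\colon\mathbb R^n\to\mathbb R^{n,n}$ with $f(x)=A(x)x$. It is *$(K,\omega)$-stable* if $A(x)\in\mathcal S_{K,\omega}$ for all $x$.

By continuity, every extended linearization satisfies $A(0)=Df(0)$.

**Theorem 2.2.** *If $f$ has a $(K,\omega)$-stable extended linearization, then $Df(0)\in\mathcal S_{K,\omega}$ and*
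$$|x|\le K\,|x-s(f(x)+\omega x)|\qquad\text{for all }x\in\mathbb R^n,\ s\ge0.\tag{4}$$
*Conversely, if these two conditions hold, then $f$ has a smooth $(K',\omega')$-stable extended linearization for all $K'>K$ and $0<\omega'<\omega$.*

*Proof.* For $G=A(x)+\omega I$, the matrix $(I-sG)^{-1}=\int_0^\infty e^{-t}e^{tsG}\,dt$ has norm at most $K$. This gives (4).

For the converse, put $v(x)=f(x)+\omega'x$. We need a smooth $G$ with $G(x)x=v(x)$ and $\|e^{tG(x)}\|\le K'$ for $t\ge0$.

*Near the origin.* Let $G_1(x)=\int_0^1Dv(sx)\,ds$, so that $G_1(x)x=v(x)$. For even $q$, consider the norm
$$\nu(z)=\Big(\int_0^\infty|e^{tG_1(0)}z|^q\,dt\Big)^{1/q},$$
which is smooth for $z\ne0$. As $q\to\infty$, it converges to $\sup_{t\ge0}|e^{tG_1(0)}z|\in[\,|z|,K|z|\,]$. By convexity, the convergence is uniform on the unit sphere. We fix $q$ such that $c_1|z|\le\nu(z)\le c_2|z|$ with $c_2/c_1<K'$.

The derivative of $\nu^q$ along $G_1(0)z$ is $-|z|^q$. Hence there is $r>0$ such that $\nabla\nu(z)^{\mathsf T}G_1(x)z<0$ for $z\ne0$ and $|x|\le3r$. For these $x$, the matrix $G_1(x)$ generates a semigroup of $\nu$-contractions.

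*Away from the origin.* We construct a smooth $p$ on $\mathbb R^n\setminus\{0\}$ with
$$p^{\mathsf T}x=1,\qquad p^{\mathsf T}v(x)<0,\qquad |p|\,|x|<K'.\tag{5}$$
For fixed $x\ne0$, let $z$ be the point of least norm on the ray $x-s(f(x)+\omega x)$, $s\ge0$. Then $z^{\mathsf T}x=|z|^2$ and $z^{\mathsf T}(f(x)+\omega x)\le0$, and (4) gives $|z|\ge|x|/K$. Thus $p=z/|z|^2$ satisfies (5) at $x$, and $p/(p^{\mathsf T}x')$ does so at nearby points $x'$. For $0<|x|\le3r$, the vector $\nabla\nu(x)/\nu(x)$ satisfies (5) as well. Since (5) is convex in $p$, a partition of unity yields a smooth solution that equals $\nabla\nu/\nu$ for $0<|x|\le2r$.

Choose a smooth $\tau(x)>0$ so small that $\tau|p^{\mathsf T}v|\le1$ and $|p|\,|x+\tau v|\le K'$, and that $\nu(x+\tau v)\le\nu(x)$ for $0<|x|\le2r$. Put
$$\Pi=(x+\tau v)p^{\mathsf T},\qquad G_2=(\Pi-I)/\tau .$$
Then $G_2x=v$, and $\Pi^k=(1+\tau p^{\mathsf T}v)^{k-1}\Pi$ has norm at most $K'$ for $k\ge1$. Therefore
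$$\|e^{tG_2}\|\le e^{-t/\tau}\sum_{k\ge0}\frac{(t/\tau)^k}{k!}\|\Pi^k\|\le K'.$$
For $0<|x|\le2r$ we have $\nu(\Pi z)\le|\nabla\nu(x)^{\mathsf T}z|\le\nu(z)$. By the same series, $G_2$ then generates $\nu$-contractions.

*Gluing.* Let $G=\chi G_1+(1-\chi)G_2$, with a smooth cutoff $0\le\chi\le1$ that equals $1$ for $|x|\le r$ and $0$ for $|x|\ge2r$. In between, $G$ generates $\nu$-contractions by the Lie product formula, so that $\|e^{tG}\|\le c_2/c_1<K'$. ∎

**Remark 2.3.** Condition (4) says that $f(x)+\omega x$, if nonzero, makes an angle of at least $\arcsin(1/K)$ with $x$. For $K=1$ this reads $x^{\mathsf T}f(x)\le-\omega|x|^2$ and implies global exponential stability. For $K>1$ and $n\geq2$, the admissible velocities form a nonconvex set whose convex hull is $\mathbb R^n$. The next section exploits this difference.

## 3 Uniform Stability up to a Change of Coordinates

A *change of coordinates* is a smooth diffeomorphism $h$ of $\mathbb R^n$ with $h(0)=0$. It maps the trajectories of $f$ to those of $h_*f=(Dh\,f)\circ h^{-1}$ and preserves time.

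**Theorem 3.1.** *For $n\ge3$, the following are equivalent.*

1. *The origin is the only zero of $f$, and $Df(0)$ is Hurwitz.*
2. *For some change of coordinates $h$, the field $h_*f$ has an extended linearization that is Hurwitz at every state.*
3. *For every $K>1$, there are $\omega>0$ and a change of coordinates $h$ such that $h_*f$ has a smooth $(K,\omega)$-stable extended linearization.*

*In this case, one can prescribe any $\omega>0$ for which $Df(0)+\omega I$ is Hurwitz. For any $\delta>0$, one can also achieve $\sup_x|h(x)-Sx|<\delta$, with an invertible matrix $S$ that depends only on $Df(0)$ and $\omega$.*

The update in [2, Thm. 4.2] produces closed loop matrices of the form $(I+E)Z(I+E)^{-1}$. If $Z$ has no real eigenvalue, even similarity to $Z$ at all states gives no further restriction.

**Theorem 3.2.** *Let $n\ge4$, let the origin be the only zero of $f$, and let $Z=Df(0)$ have no real eigenvalue. Then there are a change of coordinates $h$, uniformly as close to the identity as desired, and a locally Lipschitz map $T\colon\mathbb R^n\to GL_n(\mathbb R)$ such that*
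$$h_*f(x)=T(x)ZT(x)^{-1}x\qquad\text{for all }x.$$

No global bound on $T$ or $T^{-1}$ is claimed.

The proofs use convex integration [8], with the corrugation of Kuiper [12] in the form found in [6]. The compression theorem [18] is a related result in positive codimension. We need diffeomorphisms of the whole space, and we obtain them by making each corrugation a shear to leading order.

A *modification* of a smooth field $g$ in an open set $O$ is a field $g'=h_*g$, where the diffeomorphism $h$ is the identity outside a compact subset of $O$. Whenever we assert that a modification exists, we also assert that $\sup|h(x)-x|$ can be made arbitrarily small.

Given a unit vector field $e$, we use the scalars
$$g^\parallel=e^{\mathsf T}g,\qquad g^\perp=|g-g^\parallel e|.$$

**Lemma 3.3.** *Let $n\ge3$, let $e$ be a continuous unit field on $O$, and let $g^\parallel$ and $g^\perp$ have no zero on the compact set $D\subset O$. For all $\eta,\Lambda>0$, there is a modification $g'$ of $g$ in $O$ with*
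$$|g'^\parallel-g^\parallel|<\eta\ \text{ on }O,\qquad g'^\perp>g^\perp-\eta\ \text{ on }O,\qquad g'^\perp>\Lambda\ \text{ on }D.$$

*Proof.* After shrinking $O$, we may assume that $e$ is uniformly continuous, $g$ is bounded, and $|g^\parallel|,g^\perp\ge2\mu>0$ on $O$. We may also assume $\eta<\mu$. The Bessel function
$$J_0(a)=\frac1{2\pi}\int_0^{2\pi}\cos(a\cos\tau)\,d\tau$$
decreases from $1$ to $0$ between $a=0$ and its first positive zero. Fix $a_0$ below this zero such that $\rho_0=1/J_0(a_0)$ satisfies $\rho_0\mu>\Lambda+\eta$.

*One corrugation.* Let $W$ be an open cube and $c$ a constant unit vector, such that $b=c^{\mathsf T}g$ and $w=g-bc$ have no zero in $W$. Since $n\ge3$ and vector bundles over $W$ are trivial, there is a smooth field $\tilde w$ on $W$ that is orthogonal to $c$ and $w$ and has $|\tilde w|=|w|$. Take $a\in C_c^\infty(W)$ with $0\le a\le a_0$, equal to $a_0$ on the concentric closed cube $W'$ of half the side length. With $\rho=1/J_0(a)$, put
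$$\gamma(x,\tau)=\rho\,\big[\cos(a\cos\tau)\,w+\sin(a\cos\tau)\,\tilde w\big]-w .$$
This function is $2\pi$-periodic in $\tau$ with mean zero, and it vanishes where $a=0$. It satisfies $c^{\mathsf T}\gamma=0$ and $|w+\gamma|=\rho|w|$. Define
$$h_\lambda(x)=x+\frac1{\lambda\, b(x)}\int_0^{\lambda c^{\mathsf T}x}\gamma(x,\tau)\,d\tau$$
on $W$, and extend it by the identity. As $\lambda\to\infty$, we have uniformly
$$h_\lambda(x)=x+O(1/\lambda),\qquad Dh_\lambda(x)=I+b^{-1}\gamma(x,\lambda c^{\mathsf T}x)\,c^{\mathsf T}+O(1/\lambda).$$
Because $c^{\mathsf T}\gamma=0$, the determinant tends to $1$. For large $\lambda$, the map $h_\lambda$ is thus a proper local diffeomorphism of $\mathbb R^n$, and hence a diffeomorphism. Moreover, $Dh_\lambda\,g=bc+(w+\gamma)+O(1/\lambda)$. Since $b$ and $\rho|w|$ are uniformly continuous, $g'=(h_\lambda)_*g$ satisfies
$$c^{\mathsf T}g'=b+o(1),\qquad |g'-(c^{\mathsf T}g')c|=\rho|w|+o(1),\tag{6}$$
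uniformly on $W$, with both sides evaluated at the same point.

*Covering $D$.* Let $0<\sigma\le1/2$. Consider the open cubes $W$ of side $2l$ with centers in $l\mathbb Z^n$ for which $W'$ meets $D$. For small $l$ they lie in $O$, and on each of them $|e-c|\le\sigma$, where $c$ is the value of $e$ at the center. We corrugate the current field in one cube after the other, keeping the errors in (6) below $\sigma$.

Each point is affected at most $2^n$ times, and each step gives $|g'|\le\rho_0|g|+1$. So all fields are bounded on $O$ by a constant $M_1$ that is independent of $\sigma$ and $l$. Replacing $c$ by $e$ changes the parallel and the perpendicular component by at most $2\sigma M_1$. Hence, with $M_2=4\rho_0M_1+1$, each step satisfies
$$|g'^\parallel-g^\parallel|\le M_2\sigma,\qquad g'^\perp\ge\rho\,g^\perp-M_2\sigma .$$

Choose $\sigma$ with $2^nM_2\sigma<\eta$. The first two assertions follow. In particular, $|g^\parallel|$ and $g^\perp$ stay above $\mu>2\sigma M_1$, so that every corrugation is well defined. Finally, each point of $D$ lies in some $W'$, where $\rho=\rho_0$. There the final field has $g'^\perp\ge\rho_0\mu-\eta>\Lambda$. ∎

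In the next two lemmas $n\ge3$, and $\angle$ has either of two meanings. It is the angle in $[0,\pi]$ between two vectors, or the angle in $[0,\pi/2]$ between the lines that they span.

**Lemma 3.4.** *Let $g$ have no zero in $O$, let $D\subset O$ be compact, and let $\eta,\Lambda>0$.*

*(a) There is a modification in $O$ with $|g'|>|g|-\eta$ on $O$ and $|g'|>\Lambda$ on $D$.*

*(b) Let $e$ be a continuous unit field on $O$ with $\angle(g,e)>0$ on $D$. There is a modification in $O$ with $|g'|>|g|-\eta$ and $\angle(g',e)>\angle(g,e)-\eta$ on $O$, and with $\angle(g',e)>\pi/2-\eta$ on $D$.*

*Proof.* (a) Cover $D$ by finitely many closed balls, each inside an open ball in $O$, and treat them in turn. On the open ball there is a unit field at angle $\pi/4$ to the current field. Lemma 3.3 makes the speed arbitrarily large on the closed ball, with an arbitrarily small loss elsewhere.

(b) Let $D'$ be the subset of $D$ where $\angle(g,e)\le\pi/2-\eta/2$. Choose a bounded open neighborhood $O'$ of $D'$, with closure in $O$, such that $0<\angle(g,e)<\pi/2$ on this closure. There $|g^\parallel|$ is bounded away from zero, and the angle equals $\arctan(g^\perp/|g^\parallel|)$. Apply Lemma 3.3 to $D'\subset O'$ with a sufficiently small tolerance and a sufficiently large lower bound. Then the angle exceeds $\pi/2-\eta$ on $D'$, and neither the angle nor the speed drops by $\eta/2$ anywhere. ∎

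Part (b) widens a cone of directions that $g$ avoids. Once the cone is wide, its axis can be turned by a definite angle, and the widening can be repeated.

**Lemma 3.5.** *Let $g$ vanish only at the origin, and let $r>0$, $0<\theta<\pi/2$, and $\Lambda\ge0$. Suppose that*
$$\angle(g(x),x)>\theta,\qquad |g(x)|>\Lambda|x|\tag{7}$$
*for $|x|=r$. Then there is a diffeomorphism $h$ such that $h_*g$ satisfies (7) for all $|x|\ge r$. It is the identity for $|x|\le r$ and can be taken uniformly as close to the identity as desired.*

*Proof.* Write $\Sigma[a,b]=\{x: r+a\le|x|\le r+b\}$. We first find a modification in the interior of $\Sigma[0,2]$ that satisfies (7) on $\Sigma[0,1]$. The losses in Lemma 3.4 are always chosen so small that the strict inequalities on compact sets which we wish to keep persist.

By continuity, (7) holds on $\Sigma[0,3\varepsilon]$ for some $0<\varepsilon<1/3$. Apply Lemma 3.4(a) to $\Sigma[3\varepsilon,1]$, inside the interior of $\Sigma[2\varepsilon,2]$. Now the speed inequality holds on $\Sigma[0,1]$, and the angle inequality still holds on $\Sigma[0,2\varepsilon]$.

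There is a continuous unit field $e_0$ on $\Sigma[0,2]$ that has $\angle(g,e_0)>0$ and equals $x/|x|$ on $\Sigma[0,\varepsilon]$:

- For the angle between vectors, normalize $\chi x-(1-\chi)g$, where the cutoff $\chi$ is $1$ on $\Sigma[0,\varepsilon]$ and $0$ on $\Sigma[2\varepsilon,2]$. This vector is never a nonnegative multiple of $g$, since $g$ is not a positive multiple of $x$ where $\chi>0$.
- For the angle between lines, the unit vectors not parallel to $g$ form a fiber bundle over the product of a sphere and an interval. Such a bundle is a product along the interval, so the section $x/|x|$ over $\Sigma[0,\varepsilon]$ extends.

Define the homotopy
$$e_s(x)=e_0\Big(\big((1-s)|x|+sr\big)\frac{x}{|x|}\Big),\qquad 0\le s\le1 .$$
Then $e_1=x/|x|$ everywhere, and $e_s=x/|x|$ on $\Sigma[0,\varepsilon]$ for all $s$. Choose $0=s_0<\dots<s_k=1$ such that $\angle(e_{s_j},e_{s_{j+1}})<\theta$ on $\Sigma[0,2]$.

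Suppose that the current field has $\angle(g,e_{s_j})>0$ on $\Sigma[0,1]$, as it does for $j=0$. Apply Lemma 3.4(b) to $\Sigma[\varepsilon,1]$, inside the interior of $\Sigma[0,2]$, keeping the speed inequality on $\Sigma[0,1]$ and the angle inequality on $\Sigma[0,\varepsilon]$. We obtain $\angle(g,e_{s_j})>\theta$ on $\Sigma[0,1]$. If $j<k$, the triangle inequality gives $\angle(g,e_{s_{j+1}})>0$ there. For $j=k$ we have reached (7) on $\Sigma[0,1]$.

Repeat the construction with $r+1,r+2,\dots$ in place of $r$, with displacements of arbitrarily small sum. The stage that starts at radius $r+i$ is the identity for $|x|\le r+i$. So the compositions and their inverses are eventually constant on each bounded set, and their limit is the required diffeomorphism. ∎

With these lemmas at hand, we prove the two theorems.

*Proof of Theorem 3.1.* Clearly 3 implies 2. Statement 2 implies 1, because Hurwitz matrices are invertible and $A(0)$ is similar to $Df(0)$.

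Assume 1, and let $K$ and $\omega$ be given. Choose $1<K_1<K$ and $\omega_1>\omega$ with $Df(0)+\omega_1I$ Hurwitz. Then choose $\theta<\pi/2$ and $\Lambda>\omega_1$ such that
$$\theta-\arcsin(\omega_1/\Lambda)\ge\arcsin(1/K_1).\tag{8}$$
By Lyapunov's theorem, there are a matrix $S$ and $r_0>0$ such that $g=S_*f$ satisfies
$$x^{\mathsf T}g(x)<-\omega_1|x|^2\tag{9}$$
for $0<|x|\le r_0$. In particular, $Dg(0)\in\mathcal S_{1,\omega_1}$.

Next we apply the radial diffeomorphism $x\mapsto e^{\beta(|x|)}x$. Here $\beta\in C_c^\infty(0,\infty)$ is nondecreasing on $(0,r_0]$, with $1+s\beta'(s)>0$ for all $s$ and $1+r_0\beta'(r_0)>\Lambda/\omega_1$. Such a function exists with arbitrarily small supremum norm. The map multiplies $\frac{d}{dt}\log|\xi|$ by $1+|\xi|\beta'(|\xi|)$. So, with $r=e^{\beta(r_0)}r_0$, the new field satisfies (9) for $0<|x|\le r$, and it satisfies (7) for $|x|=r$ with the angle between vectors.

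After applying Lemma 3.5, we have (7) for all $|x|\ge r$. For these $x$, adding $\omega_1x$ turns $g(x)$ by at most $\arcsin(\omega_1/\Lambda)$. By (8), (9), and Remark 2.3, condition (4) holds everywhere with the constants $(K_1,\omega_1)$. Theorem 2.2 now provides a smooth $(K,\omega)$-stable extended linearization. ∎

*Proof of Theorem 3.2.* Let $w(x)$ be the component of $Zx$ orthogonal to $x$. Since $Z$ has no real eigenvalue, $|w(x)|\ge c|x|$ with $c>0$. Thus $x$ and $f(x)$ are linearly independent for small $x\ne0$. By Lemma 3.5, with $\Lambda=0$ and the angle between lines, there is a field $g=h_*f$ that equals $f$ near the origin and is linearly independent of $x$ for all $x\ne0$.

The sets $\{T\in GL_n: Tx=x,\ TZx=g(x)\}$ form a smooth fiber bundle over $\mathbb R^n\setminus\{0\}$. Local trivializations arise from completing $(x,Zx)$ and $(x,g(x))$ to bases. Near the origin, a section is given by
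$$T(x)=I+(g(x)-Zx)\,w(x)^{\mathsf T}/|w(x)|^2 .$$
It tends to $I$ at the origin and has bounded derivative. The bundle is a product along the radial direction, so the restriction of this section to a small punctured ball extends smoothly to $\mathbb R^n\setminus\{0\}$. With $T(0)=I$, we get $TZT^{-1}x=TZx=g(x)$. ∎

**Remark 3.6.** On a closed ball that does not contain the origin, any smooth field without zeros is homotopic to $-x$ through such fields. It therefore extends to a field that satisfies statement 1. So, for $n\ge3$ and every $K>1$, any flow without steady states on a ball occurs, up to coordinates, within a uniformly stable system. This does not conflict with [2, Thm. 2.7], because the construction gives no bound on $LM$.

The following example shows that the assumption $n\ge3$ cannot be weakened to $n\geq 2$.

**Example 3.7.** On $\mathbb C\cong\mathbb R^2$, the field
$$f(x)=-(1-|x|^2)(4-|x|^2)\,x+i\,(2-|x|^2)\,x$$
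satisfies statement 1. Let $\vartheta$ be a continuous branch of $\arg(f(x)/x)$. It passes from $\pi/2$ on the counterclockwise orbit $|x|=1$, through $0$, to $-\pi/2$ on the clockwise orbit $|x|=2$.

For a periodic orbit $\xi$ around the origin with least period $t_0$, a continuous branch of $z=\log\xi$ is injective and has $z(t+t_0)-z(t)=\pm2\pi i$. Continue $\arg(z(t+s)-z(t))$ from its limit $\vartheta(\xi(t))$ at $s=0$ up to $s=t_0$. The result $\Theta\in\pm\pi/2+2\pi\mathbb Z$ does not depend on $t$. For the two orbits above, $\Theta_{\rm out}-\Theta_{\rm in}=-\pi$. By continuity, this persists under every orientation preserving change of coordinates $h$, because $h(sx)/s$ and a path in $GL_2$ connect $h$ to the identity.

Suppose that $h_*f$ has a pointwise Hurwitz extended linearization. Composing with a reflection if necessary, we may assume that $h$ preserves orientation. Since $h_*f(x)$ is never a positive multiple of $x$, we can take $\vartheta\in(0,2\pi)$. At a point of an orbit with maximal modulus, $\vartheta\in\{\pi/2,3\pi/2\}$, and all secants $z(t+s)-z(t)$ lie in the closed left half-plane. Hence $\Theta\in[\pi/2,3\pi/2]$. This forces $\Theta_{\rm in}=\pi/2$ and $\Theta_{\rm out}=3\pi/2$, a contradiction.

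## 4 Consequences for Riccati Based Feedback

Designs based on (2) presuppose that the frozen pairs are stabilizable at every state. We now determine the coordinate-free meaning of this hypothesis. Let $B\in\mathbb R^{n,m}$ have rank $m\ge1$. In new coordinates, the input matrix becomes the state dependent matrix $\tilde B=h_*B$, as in the general SDRE setting [5].

As in [1], we consider the family of set points
$$\mathcal E=\{x: f(x)\in\operatorname{range}B\}.$$
On $\mathcal E$, we define $\bar u$ by $f(x)+B\bar u(x)=0$.

**Assumption 4.1.** The matrix $[Df(x),\,B]$ has rank $n$ for all $x\in\mathcal E$.

Then $\mathcal E$ is an orientable $m$-dimensional submanifold without boundary, and it is closed in $\mathbb R^n$. We denote its component through the origin by $\mathcal E_0$.

**Theorem 4.2.** *Let $n\ge3$ and let Assumption 4.1 hold. The following are equivalent.*

1. *The pair $(Df(0),B)$ is stabilizable, and $\mathcal E_0$ is unbounded.*
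2. *In some coordinates, there is an extended linearization $A$ such that $(A(x),\tilde B(x))$ is stabilizable for all $x$.*
3. *For every $K>1$, there are $\omega>0$, coordinates, a smooth extended linearization $A$, and a smooth gain $F$ such that $A(x)-\tilde B(x)F(x)\in\mathcal S_{K,\omega}$ for all $x$.*

*Proof.* For a feedback $u=k(x)$, the zeros of $f+Bk$ are the zeros of $\psi=k-\bar u$ on $\mathcal E$. Suppose that $Dk(0)=-F_0$ and that $Df(0)-BF_0$ is Hurwitz. Then $D\psi(0)$ is invertible, since a tangent vector in its kernel lies in the kernel of $Df(0)-BF_0$.

Clearly 3 implies 2. To derive 1 from 2, we use a degree argument in the spirit of [3]. Stabilizability at the origin is immediate. The stabilizing solution of (2) for $(A(x),\tilde B(x))$, with $Q=I$ and $R=I$, depends continuously on the coefficients [13]. The resulting feedback is continuous, is differentiable at the origin, and leaves no other steady state. So $\psi\colon\mathcal E_0\to\mathbb R^m$ has exactly one zero, of local degree $\pm1$. If $\mathcal E_0$ were compact, the degree would be zero.

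Now assume 1. Choose a stabilizing $F_0$ and put $\psi=-F_0x-\bar u$ on a small disc $\Delta\subset\mathcal E_0$ around the origin. We extend $\psi$ to $\mathcal E$ without further zeros.

On the components other than $\mathcal E_0$, we take a nonzero constant. If $m=1$, then $\mathcal E_0\cong\mathbb R$, and we keep the sign on each side of $\Delta$. If $m\ge2$, then by the Hopf extension theorem the only obstruction lies in $H^m(\mathcal E_0,\Delta;\mathbb Z)\cong H^m(\mathcal E_0;\mathbb Z)$. This group vanishes for a connected noncompact $m$-manifold.

After smoothing $\psi$ away from the origin, extend $\bar u+\psi$ to a smooth feedback $k$ on $\mathbb R^n$ that equals $-F_0x$ near the origin. Theorem 3.1 gives $h_*(f+Bk)(x)=A_c(x)x$ with a smooth $(K,\omega)$-stable $A_c$. Write $k(h^{-1}(x))=-F(x)x$ with smooth $F$, and put $A=A_c+\tilde BF$. ∎

The purpose of uniform stability in [2] is to reach developed states, such as a limit cycle, which a local controller cannot handle. In suitable coordinates, however, the target can be met by a controller that never acts on such states. The determinant condition below holds, for example, if $Df(0)$ is invertible and all its unstable eigenvalues are nonreal, as after a Hopf bifurcation.

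**Corollary 4.3.** *Let $n\ge3$, let the origin be the only zero of $f$, let $\det(-Df(0))>0$, and let $(Df(0),B)$ be stabilizable. Then statement 3 of Theorem 4.2 holds with a control that vanishes outside any prescribed neighborhood $U$ of the origin in the original coordinates. Assumption 4.1 is not needed.*

*Proof.* Put $A_0=Df(0)$ and choose a stabilizing $F_0$. Near the origin, $\mathcal E$ is parametrized by $u=\bar u$, with $x(u)=-A_0^{-1}Bu+O(|u|^2)$. The maps $u\mapsto-F_0x(u)-u$ and $u\mapsto-u$ have the same local degree, because
$$\det(I-F_0A_0^{-1}B)=\det(A_0-BF_0)/\det A_0>0 .$$
By Hopf's degree theorem, or by comparing signs if $m=1$, they can be joined without zeros across an arbitrarily small annulus. Thus there is a smooth $\psi$ that equals the first map near $0$, equals the second outside a small disc, and vanishes only at $0$.

Then $\bar u+\psi$ extends to a smooth feedback $k$ that is supported in $U$ and equals $-F_0x$ near the origin. The field $f+Bk$ vanishes only at the origin, and we conclude as in the previous proof. ∎

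We do not claim that this particular gain solves a Riccati equation.

## 5 Quadratic Examples

The coordinates in Section 3 oscillate rapidly. One may therefore hope for better behavior if $A(x)=A_0+N(x)$ with $N$ linear. In the plane, this hope is justified.

**Proposition 5.1.** *If $n=2$ and $A$ is affine and $(K,\omega)$-stable, then $\dot\xi=A(\xi)\xi$ is globally exponentially stable with rate $\omega$.*

*Proof.* For all $x$, the matrix $e^{N(x)}=\lim_{s\to\infty}e^{A(sx)/s}$ has norm at most $K$. So each nonzero $N(x)$ generates a bounded group, and thus has trace zero and positive determinant. Every two-dimensional space of traceless matrices contains a nonzero symmetric one, whose determinant is negative. Hence the range of $N$ has dimension at most one.

After a linear change of coordinates, $N(x)=\ell(x)J$, with a linear form $\ell$ and the rotation $J$ by $\pi/2$. If $\ell=0$, the system is linear. Otherwise some $A(x)$ equals the symmetric part of $A_0$, whose eigenvalues are therefore at most $-\omega$. This gives $x^{\mathsf T}A(x)x\le-\omega|x|^2$ for all $x$. ∎

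**Example 5.2.** For $n=3$ and $0<c<1$, let $A(x)=-I+N(x)$ with
$$N(x)=\begin{bmatrix}0&0&cx_1-x_2\\0&0&x_1+cx_2\\cx_1+x_2&-x_1+cx_2&0\end{bmatrix}.$$
Put $\varrho=(x_1^2+x_2^2)^{1/2}$ and $\sigma=\sqrt{1-c^2}\,\varrho$. Then $N^3=-\sigma^2N$, so that for $\varrho>0$
$$e^{tN}=I+\sin(\sigma t)\,N/\sigma+(1-\cos\sigma t)\,(N/\sigma)^2 .$$
As $c\to0$, the matrix $N/\sigma$ converges uniformly to its skew-symmetric value at $c=0$, for which the right-hand side is orthogonal at every phase $\sigma t$. Thus $A$ is $(1+O(c),1)$-stable. Along solutions, however,
$$\dot\varrho=-\varrho+c\varrho\xi_3,\qquad \dot\xi_3=-\xi_3+c\varrho^2 .$$
If $y=\min(\varrho,\xi_3)>1/c$ initially, then $\dot y\ge-y+cy^2$ almost everywhere, and the solution blows up in finite time.

In Galerkin models of incompressible flows, $N(x)$ is skew-symmetric. We call such affine coefficients *of flow type*. They exclude blow-up, but their uniform stability can conceal the complete dynamics of any other system of flow type.

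**Theorem 5.3.** *Let $A$ be any coefficient of flow type on $\mathbb R^d$, and let $K>1$ and $\omega>0$. There is a $(K,\omega)$-stable coefficient $\hat A$ of flow type on $\mathbb R^{6(d+1)}$ whose system has an invariant manifold $\mathcal M\cong\mathbb T^2\times\mathbb R^d$ at positive distance from the origin. On $\mathcal M$, the flow is the product of a linear torus flow and the flow of $\dot y=A(y)y$. All solutions that start in a neighborhood of $\mathcal M$ approach it exponentially.*

The proof uses an oscillator that resembles the mean-field models of wake flows [17].

**Lemma 5.4.** *For every $K>1$, there is a $(K,1)$-stable coefficient $a$ of flow type on $\mathbb R^6$ with the following properties. The two largest eigenvalues of its symmetric part sum to $-2$. The system $\dot\phi=a(\phi)\phi$ has a locally exponentially attracting invariant torus $\mathbb T^2$, on which the flow is linear and the second coordinate of $\phi$ equals $1$.*

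*Proof.* We identify $\mathbb R^2$ with $\mathbb C$ and write $\phi=(\zeta,\eta_1,\eta_2)\in\mathbb C^3$. For $\Omega\ge3$, let
$$C=\begin{bmatrix}-3&\Omega\\-\Omega&1\end{bmatrix},\qquad P=\begin{bmatrix}\Omega&-2\\-2&\Omega\end{bmatrix},\qquad \zeta^*=\begin{bmatrix}1/(2\Omega)\\1\end{bmatrix},\qquad r^*=C\zeta^*.$$
Both entries of $r^*$ are positive. Put $k_j=k/r_j^*$ and $d_j=k_j\zeta_j^*$, with $k$ so large that $d_1,d_2\ge3$. With $s_1=k_1\eta_1$ and $s_2=-ik_2\eta_2$, define
$$a(\phi)=\begin{bmatrix}C&-\bar s_1&-\bar s_2\\ s_1&-d_1&0\\ s_2&0&-d_2\end{bmatrix},$$
where complex entries act by multiplication. This coefficient is of flow type. Its symmetric part is $\operatorname{diag}(-3,1,-d_1,-d_1,-d_2,-d_2)$.

For frozen $\phi$, rotating the last two complex coordinates makes $s_1$ and $s_2$ real. Since $P(C+I)$ is skew-symmetric, the norm defined by $\operatorname{diag}(P,P,P)$ then decays at least at rate $1$. So $a$ is $(K,1)$-stable as soon as $(\Omega+2)/(\Omega-2)\le K^2$.

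Along solutions of the nonlinear system, $\zeta$ and $r_j=k_j|\eta_j|^2$ satisfy
$$\dot\zeta=C\zeta-r,\qquad \dot r_j=2k_j(\zeta_j-\zeta^*_j)\,r_j .$$
At the equilibrium $(\zeta^*,r^*)$, every eigenvalue $\lambda$ of the Jacobian is nonzero, and $\lambda+2k/\lambda$ is an eigenvalue of $C$. The eigenvalues of $C$ have real part $-1$, so $\operatorname{Re}\lambda<0$. The preimage of this equilibrium is the required torus. On it, $\eta_1$ and $\eta_2$ rotate at constant speeds. ∎

*Proof of Theorem 5.3.* Let $\mu\ge0$ be an upper bound for the eigenvalues of the constant symmetric part of $A$, and let $\gamma\ge\mu+\omega$. On $\mathbb R^6\times\mathbb R^{6,d}$, with the Frobenius norm and the second unit vector $e_2$, define
$$\hat A(\phi,X)\,(\phi',X')=\big(\gamma a(\phi)\phi',\ \ \gamma a(\phi)X'+X'A(X^{\mathsf T}e_2)^{\mathsf T}\big).$$
This coefficient is of flow type. Its frozen exponential maps $(\phi',X')$ to $(e^{\gamma at}\phi',\,e^{\gamma at}X'e^{A^{\mathsf T}t})$, so its norm is at most $Ke^{(\mu-\gamma)t}\le Ke^{-\omega t}$.

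Let $\mathcal M=\{(\phi,\phi y^{\mathsf T}):\phi\in\mathbb T^2,\ y\in\mathbb R^d\}$. On $\mathcal M$ we have $X^{\mathsf T}e_2=y$. By the product rule, $\mathcal M$ is invariant and carries the stated flow.

Now let $\phi(0)$ be close to $\mathbb T^2$ and let $X(0)$ be arbitrary. The solution is global. The distance of $\phi(t)$ from $\mathbb T^2$ is $O(e^{-\gamma\lambda_0t})$, with $\lambda_0>0$ independent of $\gamma$. We have $X(t)=\Psi(t)X(0)Y(t)^{\mathsf T}$, where $\Psi$ and $Y$ are the transition matrices of $\gamma a(\phi(t))$ and $A(X(t)^{\mathsf T}e_2)$. In particular, $\|Y(t)\|\le e^{\mu t}$.

For $z\in\mathbb R^6$, write $\Psi(t)z=\alpha\phi+w$ with $w\perp\phi$. The logarithmic growth rate of the area spanned by two solutions of a linear system is at most the sum of the two largest eigenvalues of the symmetric part. Hence $|\phi||w|=O(e^{-2\gamma t})$, and $|\phi|$ is bounded away from zero. Moreover, $\dot\alpha|\phi|^2=\gamma\,\phi^{\mathsf T}(a+a^{\mathsf T})w$, so $\alpha$ is bounded. It follows that
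$$X=\phi\tilde y^{\mathsf T}+O(e^{(\mu-2\gamma)t})\qquad\text{with }\tilde y=O(e^{\mu t}).$$
If we also take $\gamma>\mu/\lambda_0$, the distance to $\mathcal M$ decays exponentially. ∎

The coefficient $\hat A$ has the algebraic structure of a Galerkin model. We do not claim that it arises from an actual flow.

## 6 Conclusion

We characterized the smooth systems that have a uniformly stable extended linearization. In given coordinates, the Jacobian at the origin and the angle condition (4) determine the attainable constants up to an arbitrarily small loss. Up to changes of coordinates, and for $n\ge3$, uniform stability with any $K>1$ amounts to uniqueness and linear stability of the steady state. Affine coefficients do not restore global stability in general, even if they are of flow type. Hence a general convergence proof for updated Riccati feedback from developed states cannot rest on $K>1$ and $\omega$ alone.

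Two questions remain open here. One is the exact coordinate-free characterization in the plane, where Example 3.7 exhibits an additional obstruction. The other is the extension of Theorem 3.2 to matrices with real eigenvalues, where the case $Z=-I$ shows that some restriction is needed.
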